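# The Optimality of Piecewise Polynomial Approximation for Shape-Constrained Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Diakonikolas, Servedio and Sun learn a class of univariate densities by approximating its members with piecewise polynomials. The resulting sample bounds are often optimal, but this has been verified one class at a time. We prove a lower bound for an entire family of classes. Take any class of bounded functions on an interval that is defined by linear inequalities on at most $m$ points each, is closed under zooming in on a subinterval, and contains the constants $1/2$ and $3/2$. At every sample size $n$, the piecewise polynomial error bound for its densities equals the minimax total variation risk, up to an additive $n^{-1/2}$ and a factor depending only on $m$ and the uniform bound. If the constraints may be nonconvex, or may involve unboundedly many points, the piecewise polynomial sample bound can be exponentially worse than optimal.

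We deduce that a scale-free constraint either admits only polynomials, or is not learnable, or has sample complexity $\Theta(\varepsilon^{-2-1/k})$ for an integer $k$ that can be read from its definition. The results extend to mixtures and to every fixed dimension. We also determine the sample complexity of bounded $k$-monotone densities up to absolute constants for all $k$, which settles a conjecture of Chan et al.

## 1 Introduction

Many learning algorithms rest on an approximation theorem: the target is close to a polynomial, and polynomials can be learned. In supervised learning this reasoning sometimes has a converse. For agnostic learning over the uniform and Gaussian distributions, a function that polynomials approximate poorly gives rise to a statistical query lower bound [DFT+15, DKPZ21].

We prove a converse of this kind for density estimation, against all estimators. The difficulty is that poor approximation is witnessed by a single density, whereas a sample lower bound needs exponentially many. We show that under a convex shape constraint on boundedly many points, one such density forces the existence of all the others.

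### 1.1 Related work.

For a class $\mathcal C$ of densities, the *minimax risk* is
$$R(\mathcal C,n)=\inf_{\hat p}\sup_{p\in\mathcal C}\mathbb E\,d_{TV}(\hat p,p),$$
where $\hat p$ is computed from $n$ independent draws from $p$. The *sample complexity* is the least $n$ with $R(\mathcal C,n)\le\varepsilon$. Let $\mathrm{opt}_{t,d}(p)$ be the total variation distance from $p$ to the $t$-piecewise degree-$d$ densities, and put
$$U(\mathcal C,n)=\inf_{t\ge1,\ d\ge0}\Big\{\sup_{p\in\mathcal C}\mathrm{opt}_{t,d}(p)+\sqrt{t(d+1)/n}\Big\}.$$
This is the best guarantee offered by the method of [CDSS14].

**Theorem 1** ([CDSS14, proof of Proposition 7]). *Every class $\mathcal C$ of densities on an interval satisfies $R(\mathcal C,n)=O(U(\mathcal C,n))$.*

The main algorithm of [CDSS14] attains this error in polynomial time, up to logarithmic factors. Acharya, Diakonikolas, Li and Schmidt [ADLS17] removed those factors and made the time nearly linear in $n$. Later work improved the constant in front of $\mathrm{opt}_{t,d}$ [HJOR22] and treated Hellinger distance [CL26]. The matching lower bounds in this literature concern particular classes, such as monotone, concave or piecewise polynomial densities.

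General descriptions of minimax risk are available in terms of metric entropy [YB99], including one for convex classes under $L_2$ loss [SN22]. They do not say when a given approximation scheme attains the risk. The closest result in spirit is Donoho's theorem [Don93] that an unconditional basis for a class is essentially optimal for estimating it. There the freedom to change signs of coefficients is a hypothesis. Deriving such freedom is the main step of our proof.

### 1.2 Our main result.

Fix $m\ge2$ and $H\ge2$. An *$m$-point inequality* on a function $g$ is a condition
$$c+\sum_{x\in X}a_xg(x)\ge0,\qquad X\subset(0,1),\quad 1\le|X|\le m. \tag{1}$$
Its left side is the *slack* of $g$. A *zoom* is an increasing affine map of $(0,1)$ into itself.

**Definition 2.** A set $\mathcal S$ is an *$m$-point shape class* if:

1. it consists of all Borel functions $g:(0,1)\to[0,H]$ that satisfy some family, possibly infinite, of $m$-point inequalities;
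2. $g\circ\zeta\in\mathcal S$ for every $g\in\mathcal S$ and every zoom $\zeta$;
3. it contains the constant functions $1/2$ and $3/2$.

In $R(\mathcal S,n)$ and $U(\mathcal S,n)$ the supremum is over the densities in $\mathcal S$.

Condition 1 allows any closed convex restriction on the values at $m$ points. Condition 3 leaves room to normalize. Examples include the monotone functions and those with any prescribed one-sided or two-sided modulus of continuity ($m=2$). They also include the concave, convex, log-convex and Zygmund classes ($m=3$), the $k$-monotone functions ($m=k+1$), and intersections of these. The definition is modeled on the locally characterized affine-invariant properties of Kaufman and Sudan [KS08].

Our main result is the following (see Theorem 13 for the full statement).

**Theorem 3.** [Informal statement] *Every $m$-point shape class satisfies*
$$R(\mathcal S,n)+n^{-1/2}=\Theta(U(\mathcal S,n))$$
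*for all $n$, with constants depending only on $m$ and $H$. Polynomials of degree $m-2$ suffice, on a sequence of partitions that depends only on $m$. The method is also optimal for mixtures of rescaled members of $\mathcal S$.*

The statement about partitions shows that the oblivious decomposition found by Birgé [Bir87] for monotone densities has a counterpart in every shape class.

Some invariance is clearly needed, since one-point inequalities can single out an arbitrary density. Convexity and the bound on the number of points are needed too (see Theorem 14).

**Theorem 4.** [Informal statement] *Suppose Definition 2 is relaxed to allow either nonconvex conditions on five points, or linear inequalities on arbitrarily many points. Then some class has sample complexity $\mathrm{poly}(1/\varepsilon)$, although $U\le\varepsilon$ requires $n=2^{\Omega(1/\varepsilon)}$.*

### 1.3 Applications.

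A constraint is *scale-free* if it imposes the same condition on every translate and dilate of finitely many point patterns. We classify the sample complexities of all scale-free shape classes. The exponents $3,\frac52,\frac73,\dots$ that [CDSS14] obtained for $k$-monotone densities are the only nonparametric ones.

For bounded $k$-monotone densities, [CDSS14] gave the bound $\tilde O(k/\varepsilon^{2+1/k})$ and conjectured that it is tight for all $k$. Both [CDSS14] and [ADLS17] record optimality only for $k=1,2$. For fixed $k$ the exponent is the one predicted by Gao's entropy estimate [Gao08], and it follows from our classification. A separate direct argument gives the dependence on $k$: the conjecture holds with no logarithmic loss up to $k=\ln(1/\varepsilon)$, and beyond that the complexity stops growing.

| Class of densities | Number of samples | Reference |
|---|---|---|
| scale-free, polynomials only | $O(1/\varepsilon^2)$ | Theorem 15 |
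| other scale-free, order $0$ | infinite | Theorem 15 |
| other scale-free, order $k\ge1$ | $\Theta(1/\varepsilon^{2+1/k})$ | Theorem 15 |
| $K$-mixtures of the preceding | $\Theta(K/\varepsilon^{2+1/k})$ | Theorem 15 |
| bounded $k$-monotone, $k\le\ln(1/\varepsilon)$ | $\Theta(k/\varepsilon^{2+1/k})$ | Theorem 16 |
| bounded $k$-monotone, $k>\ln(1/\varepsilon)$ | $\Theta(\log(1/\varepsilon)/\varepsilon^2)$ | Theorem 16 |
| $m$-point class on $(0,1)^D$ with a nonpolynomial member | $\Omega(1/\varepsilon^{2+D/(m-1)})$ | Theorem 18 |

*Table 1: Sample complexity for small $\varepsilon$. The constants in the two $k$-monotone rows are absolute. The others may depend on the class.*

### 1.4 Our approach and techniques.

Suppose $g\in\mathcal S$ is $\varepsilon$-far from being piecewise polynomial at scale $\delta$, and let $g_0$ be the average of $g$ over random zooms. Fix an inequality (1). Every zoom of $g$ has nonnegative slack. The slack of $g_0$ is therefore the $L_1$ norm of the slack of the zoomed function, viewed as a function of the zoom. This is where total variation distance enters.

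We show that this $L_1$ norm is large enough to absorb *every* perturbation of height $c\varepsilon$ that is smooth at scale $\delta$. Hence $g_0$ can be perturbed independently on $1/\delta$ intervals, and Assouad's lemma applies.

For a single fixed inequality, the estimate is related to Kemperman's regularity theory of generalized convex functions [Kem69] and to the comparison theorems of Boman and Shapiro [BS71]. We need a constant that is uniform over all coefficients and all point sets, including sets that cluster at several scales. We obtain it by removing one point at a time. Each step uses the classical differencing argument for linear functional equations (see, e.g., [Kem57]) and then subtracts a suitably chosen divided difference.

**Structure of this paper:** Section 2 collects standard tools. Section 3 proves Theorems 3 and 4, and Section 4 contains the applications.

## 2 Preliminaries

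We put $r=m-1$. Unless stated otherwise, constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $m$ and $H$. We write $\Delta_sG(y)=G(y+s)-G(y)$. A function $u\in C^r(\mathbb R)$ is *$\delta$-smooth* if $\|u^{(j)}\|_\infty\le\delta^{-j}$ for $0\le j\le r$.

We write $\mathcal S^{(K)}$ for the mixtures of $K$ densities from $\mathcal S$, each rescaled to its own subinterval of $(0,1)$. The subintervals may overlap.

**Approximation theory.** The $L_1$ modulus of smoothness of $G$ on $[0,1]$ is
$$\omega_r(G,\delta)=\sup_{0<s\le\min(\delta,1/r)}\int_0^{1-rs}|\Delta_s^rG|.$$

**Fact 5** ([DL93]). *For $\lambda>0$ we have $\omega_r(G,\lambda\delta)\le(\lambda+1)^r\omega_r(G,\delta)$. For every integer $t\ge1$, the function $G$ is within $O(\omega_r(G,1/t))$ in $L_1[0,1]$ of a function that is a polynomial of degree less than $r$ on each of $t$ equal intervals.*

If $p$ is a density and $\|p-f\|_1\le\eta<1$, then $f_+/\int f_+$ is within total variation distance $\eta$ of $p$. For piecewise degree-$d$ functions this multiplies the number of pieces by at most $d+1$. So our approximations and estimates need not be densities.

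**Projections.** Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree less than $r$ on a given partition. By the Legendre expansion, its kernel on a piece $J$ is bounded by $r^2/|J|$. Hence $\Pi$ has norm at most $r^2$ on $L_1$ and on $L_\infty$, and $\|g-\Pi g\|_1$ is at most $1+r^2$ times the best $L_1$ error on that partition.

Let $V$ be a finite-dimensional subspace of $L_2$ supported on a set $B$, and let $p\le H$ be a density. Estimate the coefficients of its projection $\Pi_Vp$ in an orthonormal basis by sample means. Each has variance at most $H/n$, so the resulting estimate satisfies
$$\mathbb E\|\hat p-\Pi_Vp\|_1\le\sqrt{H|B|\dim V/n}. \tag{2}$$

**Assouad's lemma.** We use the following form.

**Fact 6** ([DL01, Chapter 15]). *Let $p_\sigma$, $\sigma\in\{\pm1\}^M$, be densities and let $A_1,\dots,A_M$ be disjoint sets. Suppose that $\int_{A_j}|p_\sigma-p_{\sigma'}|\ge\eta$ and $\int\sqrt{p_\sigma p_{\sigma'}}\ge1-\gamma$ whenever $\sigma,\sigma'$ differ only in coordinate $j$. Then $R(\{p_\sigma\},n)\ge\frac{M\eta}{4}(1-\sqrt{2n\gamma})$.*

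### 2.1 Lower bounds from independent bumps.

We state this step on $(0,1)^D$, with constants also depending on $D$. Until Section 4.4 only $D=1$ is used.

Fix a nonzero $\phi\in C_c^\infty((0,1)^D)$ with $\int\phi=0$ and $|\phi|\le1$. Put $\phi_j(x)=\phi(tx-j)$ for $j\in\{0,\dots,t-1\}^D$. We say that $\mathcal S$ *contains a $(t,\alpha)$-cube* if there is a $g_0$ such that $g_0+\sum_j\alpha_j\phi_j\in\mathcal S$ whenever all $|\alpha_j|\le\alpha$. The routine proof of the next lemma is in Appendix A.

**Lemma 7.** *Let $\mathcal S$ be a convex set of Borel functions from $(0,1)^D$ to $[0,H]$ that contains the constants $1/2$ and $3/2$ and a $(t,\alpha)$-cube. Then $R(\mathcal S,n)\gtrsim\min\{\alpha,\sqrt{t^D/n}\}$. For $D=1$, also $R(\mathcal S^{(K)},n)\gtrsim\min\{\alpha,\sqrt{Kt/n}\}$.*

## 3 Main result: A matching lower bound for every shape class

Sections 3.1 and 3.2 prove an inequality for an arbitrary bounded Borel function $G:\mathbb R\to\mathbb R$. Section 3.3 uses it to find cubes in a shape class. Section 3.4 gives the matching approximation, and Section 3.5 combines the two. Section 3.6 contains the examples.

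### 3.1 Bounding a divided difference by ordinary differences.

Write $\|G\|_{[A]}=\int_{-A}^A|G|$. The symbol $A'$ denotes a radius $A+O_m(1)$, which may grow from one occurrence to the next. For $0\le q\le r$ and $\ell\in(0,1]^q$, let
$$W_A(G;\ell)=\frac1{\ell_1\cdots\ell_q}\ \sup_{|s_j|\le\ell_j}\|\Delta_{s_1}\cdots\Delta_{s_q}G\|_{[A]}.$$
For $q=0$ this is $\|G\|_{[A]}$. The operator $\Delta_s$ is a sum of $N$ translates of $\Delta_{s/N}$. Taking $N=\lceil\ell_j/\ell'_j\rceil$ in each coordinate gives
$$W_A(G;\ell)\le2^q\,W_{A+q}(G;\ell')\qquad\text{if }\ell'_j\le\ell_j\text{ for all }j. \tag{3}$$

For a set $X\subset[0,1]$ of $q+1$ points, the divided difference and its translates are
$$[X]u=\sum_{x\in X}\frac{u(x)}{\prod_{x'\in X\setminus\{x\}}(x-x')},\qquad T_XG(y)=[X]\,G(y+\cdot).$$
Let $\ell(x,X)$ be the list of distances from $x$ to the other points of $X$, and put
$$W_A(G;X)=\max_{x\in X}W_A(G;\ell(x,X)).$$
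We define $W^{\sup}$ in the same way, with the supremum norm on $\mathbb R$ in place of $\|\cdot\|_{[A]}$.

**Lemma 8.** *If $1\le|X|\le m$, then $\|T_XG\|_{[A]}\lesssim W_{A'}(G;X)$. For bounded continuous $u$, also $|[X]u|\lesssim W^{\sup}(u;X)$.*

*Proof.* We use induction on $q=|X|-1$. For $q=0$, $T_XG$ is a translate of $G$.

Let $q\ge1$ and let $\lambda$ be the diameter of $X$. With $\xi_1,\dots,\xi_q$ independent and uniform on $[0,\lambda]$, set
$$G_1(y)=\mathbb E\,G(y+\xi_1+\dots+\xi_q),\qquad G_2=G-G_1.$$

The function $G_1^{(q-1)}$ is absolutely continuous, and $G_1^{(q)}=\lambda^{-q}\Delta_\lambda^qG$ almost everywhere. A divided difference of order $q$ is $1/q!$ times the average of the $q$-th derivative against a B-spline [DL93]. All distances in $X$ are at most $\lambda$, so (3) gives
$$\|T_XG_1\|_{[A]}\le W_{A+1}(G;\lambda,\dots,\lambda)\lesssim W_{A'}(G;X).$$

For the second part, telescoping gives
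$$G_2(y)=-\sum_{j=1}^q\mathbb E\,\Delta_{\xi_j}G(y+\xi_1+\dots+\xi_{j-1}).$$
Therefore $W_A(G_2;\ell)\le q\lambda\,W_{A+q}(G;\ell,\lambda)$ for every $\ell\in(0,1]^{q-1}$. Let $Y=X\setminus\{z\}$ for some $z\in X$. By induction, and then by (3) with $|x-z|\le\lambda$,
$$\|T_YG_2\|_{[A]}\lesssim\lambda\max_{x\in Y}W_{A'}(G;\ell(x,Y),\lambda)\lesssim\lambda\,W_{A'}(G;X).$$
The recurrence $T_X=(T_{X\setminus\{\min X\}}-T_{X\setminus\{\max X\}})/\lambda$ now bounds $T_XG_2$.

The same proof applies to the supremum norm, and $[X]u=T_Xu(0)$. ∎

### 3.2 A rough function has slack in every inequality.

Given $X\subset[0,1]$ and real numbers $c$ and $(a_x)_{x\in X}$, define
$$F(b,h)=c+\sum_{x\in X}a_xG(b+hx),\qquad I_A(F)=\int_0^1\!\!\int_{-A}^A|F(b,h)|\,db\,dh,$$
and let $\beta_x=a_x\prod_{x'\ne x}(x-x')$.

**Lemma 9.** *If $2\le|X|\le m$, then $|\beta_x|\,W_A(G;\ell(x,X))\lesssim I_{A'}(F)$ for every $x\in X$.*

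*Proof.* Let $q=|X|-1$. For each $x'\ne x$ choose $\eta_{x'}$ with $|\eta_{x'}|\le1/(4q)$. Apply to $F$ the difference operator with step $(-x'\eta_{x'},\eta_{x'})$ in the $(b,h)$-plane. It annihilates the constant and the term of $x'$, and it acts on the term of $x$ as $\Delta_{(x-x')\eta_{x'}}$.

These $q$ operators commute. After applying all of them we are left with
$$a_x\Big(\prod_{x'\ne x}\Delta_{(x-x')\eta_{x'}}G\Big)(b+hx).$$
This function is therefore a signed sum of $2^q$ translates of $F$, each by at most $1/4$ in both coordinates. Integrate its absolute value over $h\in[1/4,3/4]$ and $|b|\le A+1$, and take the supremum over the $\eta_{x'}$. The result is
$$\tfrac12(4q)^{-q}\,|\beta_x|\,W_A\big(G;\ell(x,X)/(4q)\big)\le2^qI_{A+2}(F).$$
The lemma follows from (3). ∎

The next proposition is the main estimate. Its constant does not depend on the points or the coefficients.

**Proposition 10.** *There is an $L=L(m)\ge2$ with the following property. If $1\le|X|\le m$, $0<\delta\le1$, and $u$ is $\delta$-smooth, then*
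$$\omega_r(G,\delta)\,\Big|\sum_{x\in X}a_xu(x)\Big|\lesssim I_L(F).$$

*Proof.* Put $w=\omega_r(G,\delta)$. For $1\le q\le r$, expanding $r-q$ of the differences gives
$$w\le2^{r-q}\sup_{0<s\le\delta}\|\Delta_s^qG\|_{[r]}. \tag{4}$$

We first compare $u$ with $G$. Let $\ell\in(0,1]^q$ and $\ell_j^*=\max(\ell_j,\delta)$. In a mixed difference of $u$, bound each difference with $\ell_j\le\delta$ by a derivative, and each other difference by the triangle inequality. This gives
$$W^{\sup}(u;\ell)\le2^q\Big/\prod_j\ell_j^*.$$
On the other hand, (4) and (3) give
$$w\Big/\prod_j\ell_j^*\lesssim W_r(G;\ell^*)\lesssim W_{2r}(G;\ell).$$
Combining these bounds with Lemma 8, we get
$$w\,|[X]u|\lesssim W_{2r}(G;X)\qquad\text{for }2\le|X|\le m. \tag{5}$$

We now use induction on $|X|$, enlarging $L$ at each step. If $X=\{x\}$, then $F(b+s,h)-F(b,h)=a_x\Delta_sG(b+hx)$. Integrating gives $|a_x|\,\|\Delta_sG\|_{[r]}\le2I_{r+2}(F)$ for $0<s\le1$. The claim follows from (4) and $|u(x)|\le1$.

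Let $|X|=q+1\ge2$. Choose $z\in X$ for which $|\beta_z|$ is *smallest*. Lemma 9 then holds at every $x\in X$ with $\beta_z$ in place of $\beta_x$, so
$$|\beta_z|\,W_A(G;X)\lesssim I_{A'}(F). \tag{6}$$
The coefficient of $z$ in $\beta_z[X]$ is $a_z$. Hence there are numbers $a'_x$ such that, for all functions $v$,
$$\sum_{x\in X}a_xv(x)=\beta_z[X]v+\sum_{x\ne z}a'_xv(x). \tag{7}$$
By (5) and (6), $w|\beta_z[X]u|\lesssim I_L(F)$ for large enough $L$.

It remains to treat the last sum in (7). Its associated function is
$$F'(b,h)=c+\sum_{x\ne z}a'_xG(b+hx)=F(b,h)-\beta_zh^q\,T_{hX}G(b).$$
For $0<h\le1$, the definition of $W$ gives $h^qW_A(G;hX)\le W_A(G;X)$. So Lemma 8 and (6) imply
$$\|\beta_zh^q\,T_{hX}G\|_{[A]}\lesssim I_{A'}(F)$$
for every such $h$. Thus $I_A(F')\lesssim I_{A'}(F)$. The induction hypothesis for $F'$ completes the proof. ∎

### 3.3 Finding a cube inside a shape class.

Let $\rho=1/(2L+2)$. For $g\in\mathcal S$, put $G_g(y)=g(\frac12+\rho y)$ when $|y|<L+1$, and $G_g(y)=0$ otherwise. The *modulus of $\mathcal S$* is
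$$\omega(\delta)=\sup_{g\in\mathcal S}\omega_r(G_g,\delta).$$
It is at most $2^rH$, and Fact 5 gives
$$\omega(\lambda\delta)\le(\lambda+1)^r\omega(\delta). \tag{8}$$

**Lemma 11.** *There is a $\kappa=\kappa(m)>0$ with the following property. For every $m$-point shape class $\mathcal S$ and every $0<\delta\le1$, some $g_0\in\mathcal S$ satisfies $g_0+\kappa\,\omega(\delta)\,u\in\mathcal S$ for all $\delta$-smooth $u$.*

*Proof.* Choose $g\in\mathcal S$ so that $G=G_g$ has $\omega_r(G,\delta)\ge\omega(\delta)/2$. For $|b|\le L$ and $0<h\le1$, the function $x\mapsto G(b+hx)$ is $g$ composed with a zoom, so it lies in $\mathcal S$. Define
$$g_0(x)=\frac1{2L}\int_0^1\!\!\int_{-L}^LG(b+hx)\,db\,dh.$$

Consider any defining inequality (1), counting the bounds $0\le g(x)\le H$ among them. Its function $F$ is nonnegative on the rectangle of integration. So the slack of $g_0$ equals $I_L(F)/(2L)$. By Proposition 10, this is at least $\kappa\,\omega(\delta)|\sum_xa_xu(x)|$ for every $\delta$-smooth $u$. The perturbed function therefore satisfies the inequality. ∎

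If all $|\alpha_j|\le\alpha$, then $\sum_j\alpha_j\phi_j$ is $O(\alpha)$ times a $(1/t)$-smooth function. Hence for every $t$, the class $\mathcal S$ contains a $(t,\alpha)$-cube with $\alpha\gtrsim\omega(1/t)$.

### 3.4 An oblivious piecewise polynomial approximation.

The next lemma uses only closure under zooms.

**Lemma 12.** *For each $t\ge1$ there is a partition $\mathcal P_t$ of $(0,1)$ into $O(t)$ intervals, depending only on $m$ and $t$, such that every $g\in\mathcal S$ is within $O(\omega(1/t))$ in $L_1$ of a piecewise polynomial of degree less than $r$ on $\mathcal P_t$.*

*Proof.* Call $J=[a,a+\ell]$ *admissible* if $\ell\le\rho\cdot\mathrm{dist}(J,\{0,1\})$. In that case $\zeta(x)=a+(\ell/\rho)(x-\frac12)$ is a zoom, and $G_{g\circ\zeta}(y)=g(a+\ell y)$. By Fact 5, cutting $J$ into $s$ equal pieces allows an $L_1(J)$ error of
$$O(|J|\,\omega(1/s)). \tag{9}$$

We treat $(0,\frac12]$; the other half is symmetric. Let $\theta=(1+\rho)^{-1/2}$ and $z_i=\theta^i/2$. Each $J_i=[z_{i+2},z_i]$ is admissible. Put $t_i=\lfloor t\theta^{i/(2r)}\rfloor$, and let $i^*$ be the first index with $t_i=0$.

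For $i<i^*$, cut $[z_{i+1},z_i]$ into $t_i$ equal pieces. This uses $O(t)$ pieces in all. By (9) and (8), their total error is at most a constant times
$$\sum_{i<i^*}\theta^i(t/t_i)^r\omega(1/t)\lesssim\sum_{i\ge0}\theta^{i/2}\omega(1/t)\lesssim\omega(1/t).$$

The remaining interval $(0,z_{i^*}]$ is a single piece. By (9), for each $i$ some polynomial $P_i$ of degree less than $r$ has error $O(z_i\omega(1))$ on $J_i$. Thus $P_{i+1}-P_i$ has $L_1$ norm $O(z_i\omega(1))$ on $[z_{i+2},z_{i+1}]$. By rescaling and the equivalence of norms on polynomials of degree less than $r$, the same bound holds on $(0,z_{i+1}]$. Telescoping gives
$$\int_0^{z_{i^*}}|g-P_{i^*}|\le\sum_{i\ge i^*}\Big(\int_{z_{i+1}}^{z_i}|g-P_i|+\int_0^{z_{i+1}}|P_{i+1}-P_i|\Big)\lesssim z_{i^*}\,\omega(1).$$
Since $z_{i^*}<t^{-2r}$, this is $O(\omega(1/t))$ by (8). ∎

Neighboring admissible intervals overlap. So (9) also shows that if $\omega(1)=0$, then every member of $\mathcal S$ agrees almost everywhere with a polynomial of degree less than $r$.

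### 3.5 Proof of Theorem 3.

**Theorem 13.** *Let $\mathcal S$ be an $m$-point shape class, and let*
$$V_K(n)=\min_{t\ge1}\big\{\omega(1/t)+\sqrt{Kt/n}\big\}.$$
*For all $n\ge1$,*
$$R(\mathcal S,n)+n^{-1/2}\asymp U(\mathcal S,n)\asymp V_1(n).$$
*For all $2\le K\le n$,*
$$R(\mathcal S^{(K)},n)\asymp U(\mathcal S^{(K)},n)\asymp V_K(n).$$
*The constants depend only on $m$ and $H$. The statements remain true if the degree in $U$ is fixed at $d=m-2$.*

*Proof.* Write $R$ and $U$ for the quantities of $\mathcal S$ when $K=1$, and of $\mathcal S^{(K)}$ otherwise. Apply Lemma 12 to each component and take the common refinement, which has $O(Kt)$ pieces. Together with Theorem 1, this gives $R\lesssim U\lesssim V_K(n)$.

Lemmas 7 and 11 give, for every integer $s\ge1$,
$$R\gtrsim\min\big\{\omega(1/s),\sqrt{Ks/n}\big\}. \tag{10}$$
Let $t$ be the least positive integer with $\omega(1/t)\le\sqrt{Kt/n}$. Then $V_K(n)\le2\sqrt{Kt/n}$. If $t\ge2$, then (10) with $s=t-1$ gives $R\gtrsim\sqrt{Kt/n}$. So in all cases
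$$V_K(n)\lesssim R+\sqrt{K/n}.$$

For $K=1$ the proof is complete, since $U\ge n^{-1/2}$. For $2\le K\le n$, the class $\mathcal S^{(K)}$ contains every histogram on $K$ equal bins. The standard lower bound for distributions on $K$ points then gives $R\gtrsim\sqrt{K/n}$. ∎

### 3.6 Two classes for which the method is exponentially suboptimal.

Let $v(h)=1/\ln(e/h)$. Let $\mathcal T$ consist of the functions $g:(0,1)\to[0,2]$ with the following two properties.

- For all $x\ne y$, $|g(x)-g(y)|\le v(|x-y|)$.
- For every five-term arithmetic progression in $(0,1)$, there is a $\lambda\in[-2,2]$ such that the values $u_0,\dots,u_4$ of $g-1$ on it satisfy $u_{i-1}+u_{i+1}=\lambda u_i$ for $i=1,2,3$.

Let $\mathcal T'$ be the uniform closure of the convex hull of $\mathcal T$. Both classes satisfy conditions 2 and 3 of Definition 2.

By Arzelà–Ascoli, $\mathcal T'$ is compact, so it is closed in the topology of pointwise convergence. By Hahn–Banach, it is therefore defined by inequalities (1), with no bound on $|X|$.

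**Theorem 14.** *We have $R(\mathcal T,n)=O(n^{-1/3})$ and $R(\mathcal T',n)=O(n^{-1/5})$, while*
$$U(\mathcal T',n)\ge U(\mathcal T,n)=\Omega(1/\log(n+1)).$$

*Proof.* Given $t$ and $d$, put $M=2t(d+1)$ and
$$p(x)=1+\frac{\sin(2\pi Mx)}{2\pi\ln(eM)}.$$
Its increments at distance $h$ are at most $\min(1,Mh)/\ln(eM)$. This is at most $v(h)$, because $v(h)$ and $h\ln(e/h)$ both increase on $(0,1]$. On a progression of step $h$ the recurrence holds with $\lambda=2\cos(2\pi Mh)$. So $p\in\mathcal T$.

If $f$ is $t$-piecewise degree-$d$, then $f-1$ keeps one sign on at least $M/2$ of the periods of $p$. Each of these periods contributes $\Omega(1/(M\ln(eM)))$ to $\|p-f\|_1$. Hence $\mathrm{opt}_{t,d}(p)=\Omega(1/\ln(eM))$. Considering $t(d+1)\le n$ and $t(d+1)>n$ separately gives the bound on $U$.

For the risks, let $N=\lceil e^{1/\varepsilon}\rceil+6$. For $g\in\mathcal T$, put $u_i=g(i/N)-1$ for $0<i<N$. These values determine $g$ to within $\varepsilon$.

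If two consecutive $u_i$ vanish, the recurrences force all of them to vanish. Otherwise, neighboring five-term windows have the same $\lambda$, because they share two equations. In both cases a single recurrence holds on the whole grid.

The vector $(u_i)$ is thus a function of $(u_1,u_2,\lambda)$, given by Chebyshev polynomials of the second kind in $\lambda/2$. These are bounded by $N$, so by Markov's inequality the function is $O(N^3)$-Lipschitz into $\ell_\infty$. Therefore $\mathcal T$ has a uniform $O(\varepsilon)$-cover of size $(N/\varepsilon)^{O(1)}=2^{O(1/\varepsilon)}$.

For $\mathcal T'$ we use Maurey's sampling argument, which Barron [Bar93] also applied to convex hulls of sinusoids. Given a convex combination of cover elements, sample $\lceil\varepsilon^{-2}\rceil$ of them according to its weights. Their average has expected $L_2$ error $O(\varepsilon)$. So $\mathcal T'$ has an $L_1$ cover of radius $O(\varepsilon)$ and size $2^{O(1/\varepsilon^3)}$.

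A class with an $L_1$ cover of radius $\varepsilon$ and size $Q$ has risk $O(\varepsilon+\sqrt{(\log Q)/n})$ [DL01, Chapter 7]. Take $\varepsilon=n^{-1/3}$ for $\mathcal T$ and $\varepsilon=n^{-1/5}$ for $\mathcal T'$. ∎

## 4 Applications

### 4.1 Scale-free constraints.

A *pattern* is a set $X$ of between $2$ and $m$ points with $\min X=0$ and $\max X=1$. A shape class is *scale-free* if it is given by finitely many patterns $X$ and closed convex sets $P_X\subseteq[0,H]^X$, through the conditions
$$(g(b+hx))_{x\in X}\in P_X\qquad\text{whenever }0<b<b+h<1.$$

For $a\in\mathbb R^X$, write $\mu_j(a)=\sum_xa_xx^j$. The *order* of the constraint is the largest $k$ for which some pattern $X$ has a nonzero $a\in\mathbb R^X$ with
$$\langle a,y\rangle\ge0\ \text{ for all }y\in P_X,\qquad\mu_j(a)=0\ \text{ for }0\le j<k. \tag{11}$$
Vandermonde matrices are invertible, so $0\le k\le r$.

**Theorem 15.** *Let $\mathcal S$ be scale-free of order $k$. If every member agrees almost everywhere with a polynomial of degree less than $r$, then the sample complexity is $O(\varepsilon^{-2})$. Otherwise:*

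- *if $k=0$, then $\inf_nR(\mathcal S,n)>0$;*
- *if $k\ge1$, then for small $\varepsilon$ the sample complexity is $\Theta(\varepsilon^{-2-1/k})$ for $\mathcal S$ and $\Theta(K\varepsilon^{-2-1/k})$ for $\mathcal S^{(K)}$.*

*Here and in the proof, constants may depend on $\mathcal S$.*

*Proof.* The polynomial case follows from Theorem 1. In the other case $\omega(1)>0$, by the remark after Lemma 12.

*Upper bound.* Let $k\ge1$ and take $a$ as in (11). Maximality of $k$ gives $\mu_k(a)\ne0$. For $g\in\mathcal S$, integrate the inequality $\sum_xa_xg(b+hx)\ge0$ against a nonnegative test function of $b$, divide by $h^k$, and let $h\to0$. This shows that the distribution $\mu_k(a)g^{(k)}$ is nonnegative, and hence is a measure.

Testing against a fixed cutoff and using $0\le g\le H$ shows that $G_g^{(k)}$ has mass $O(1)$ on $[0,1]$. Hence $\int_0^{1-ks}|\Delta_s^kG_g|=O(s^k)$, and so $\omega(\delta)=O(\delta^k)$. Theorem 13 gives the upper bounds.

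*Lower bound.* For each pattern $X$, let $V_X$ be the closed cone of pairs $(c,a)$ with $c+\langle a,y\rangle\ge0$ on $P_X$. These inequalities define $P_X$. By maximality of $k$, no nonzero element of $V_X$ has $c=\mu_0(a)=\dots=\mu_k(a)=0$. Compactness of the unit sphere gives
$$\|a\|_1\lesssim|c|+\sum_{j\le k}|\mu_j(a)|\qquad\text{on }V_X. \tag{12}$$

Take $g_0$ from Lemma 11 with $\delta=1$, and put $g_1=(g_0+1)/2$. Fix $(c,a)\in V_X$ and $0<b<b+h<1$. Let $\sigma=c+\sum_xa_xg_1(b+hx)$ be the slack of $g_1$.

For $j\le k$, a fixed positive multiple of $\pm(y-b)^j$ agrees on $(0,1)$ with a $1$-smooth function of $y$. Since $\omega(1)>0$, adding a sufficiently small fixed multiple of it to $g_1$ keeps $g_1$ in $\mathcal S$. Hence
$$|\mu_j(a)|\,h^j\lesssim\sigma\qquad(0\le j\le k).$$
The constant $1$ has slack $c+\mu_0(a)$, which lies in $[0,2\sigma]$. So $|c|\lesssim\sigma$ as well, and (12) gives $\|a\|_1h^k\lesssim\sigma$.

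Let $u$ be a smooth function whose derivatives of orders $0,\dots,k$ are bounded by $1$. Taylor's theorem at $b$ gives
$$\Big|\sum_xa_xu(b+hx)\Big|\le\sum_{j<k}|\mu_j(a)|h^j+\|a\|_1h^k\lesssim\sigma.$$
Thus $\mathcal S$ contains all smooth perturbations of $g_1$ with sufficiently small $C^k$ norm. In particular it contains a $(t,\Omega(t^{-k}))$-cube for every $t$. Apply Lemma 7 with $t=n$ if $k=0$, and with $t$ a small constant multiple of $\varepsilon^{-1/k}$ if $k\ge1$. ∎

### 4.2 $k$-monotone densities.

A nonnegative function $p$ is $1$-monotone if it is non-increasing. For $k\ge2$, it is $k$-monotone if $(-1)^jp^{(j)}$ is nonnegative, non-increasing and convex for $0\le j\le k-2$. Let $\mathcal M_k$ be the class of $k$-monotone densities on $(0,1)$ bounded by $2$. Let $\mathcal M_\infty=\bigcap_k\mathcal M_k$ be the completely monotone ones.

Theorem 15 covers each fixed $k$. To make the constants independent of $k$, we replace compactly supported bumps with trigonometric polynomials.

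**Theorem 16.** *For all $1\le k\le\infty$ and all $\varepsilon$ below an absolute constant, the sample complexity of $\mathcal M_k$ is $\Theta(T/\varepsilon^2)$ with absolute constants, where*
$$T=\min\{j\varepsilon^{-1/j}:\ j\in\mathbb N,\ 1\le j\le k\}.$$

The function $j\varepsilon^{-1/j}$ decreases up to $j=\ln(1/\varepsilon)$, where it equals $e\ln(1/\varepsilon)$, and then increases. This gives the two rows in Table 1.

*Proof.* Multiplying $\varepsilon$ by a constant changes $T$ by at most a constant factor. So it suffices to prove each bound for an error of order $\varepsilon$.

*Upper bound.* Let $j$ attain the minimum, and let $p\in\mathcal M_k\subseteq\mathcal M_j$. Then $\nu=(-1)^jp^{(j)}$ is a nonnegative measure. In Taylor's formula for $p(0+)$ about the right endpoint, all terms are nonnegative. Hence
$$\int_0^1\frac{y^{j-1}}{(j-1)!}\,d\nu(y)\le2.$$

Let $t=\lceil4\varepsilon^{-1/j}\rceil$. For $1\le i\le\lceil\log_2(1/\varepsilon)\rceil$, cut the block $(2^{-i},2^{1-i}]$ into $t$ equal pieces. On a piece $(a,b]$ we have $y-a\le y/t$. The Taylor polynomial of degree $j-1$ at $b$ therefore has $L_1$ error
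$$\int_{(a,b]}\frac{(y-a)^j}{j!}\,d\nu(y)\le t^{-j}\int_{(a,b]}\frac{y^{j-1}}{(j-1)!}\,d\nu(y).$$
So the projection of $p$ onto these piecewise polynomials has total error at most $2(1+j^2)t^{-j}\le\varepsilon$ on the blocks. The mass outside the blocks is at most $2\varepsilon$.

Applying (2) to each block bounds the estimation error by
$$\sum_i\sqrt{2\cdot2^{-i}jt/n}=O(\sqrt{T/n}).$$

*Lower bound.* Let $M$ be the largest even integer with $M\le T/(8\pi e)$. It is large when $\varepsilon$ is small. The normalized Fejér kernel
$$\Phi(x)=\Big(\frac{\sin\pi Mx}{M\sin\pi x}\Big)^2$$
is a nonnegative trigonometric polynomial of degree $M-1$. Its translates by $0,1/M,\dots,(M-1)/M$ sum to $1$. For $\sigma\in\{\pm1\}^M$ with $\sum_i\sigma_i=0$, put
$$u_\sigma(x)=\sum_{i=0}^{M-1}\sigma_i\Phi(x-i/M),\qquad p_\sigma(x)=\frac1{(1+x)\ln2}+\varepsilon u_\sigma(x).$$
Then $|u_\sigma|\le1$, $\int u_\sigma=0$ and $u_\sigma(i/M)=\sigma_i$. So $p_\sigma$ is a density with values in $[1/2,2]$. For $1\le j\le k$, Bernstein's inequality gives
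$$\varepsilon|u_\sigma^{(j)}|\le\varepsilon(2\pi M)^j\le\Big(\frac j{4e}\Big)^j\le\frac{j!}{2^{j+1}}.$$
It follows that $(-1)^jp_\sigma^{(j)}\ge0$, so $p_\sigma\in\mathcal M_k$.

A trigonometric polynomial $f$ of degree less than $M$ satisfies
$$\frac1M\sum_i|f(i/M)|\le\|f\|_1+\frac{\|f'\|_1}M\le(1+2\pi)\|f\|_1,$$
by Bernstein's inequality in $L_1$. A greedy choice gives $2^{\Omega(M)}$ balanced sign vectors at pairwise Hamming distance at least $M/4$. Their densities are pairwise $\Omega(\varepsilon)$ apart, and their Kullback–Leibler divergences are at most $8\varepsilon^2$. By Fano's inequality, error below a small constant multiple of $\varepsilon$ requires $\Omega(M/\varepsilon^2)$ samples. ∎

### 4.3 Constraints on the log-density.

Some constraints, such as log-concavity, are convex in $\log p$ rather than in $p$. When the log-density is bounded, the method remains optimal up to a logarithmic factor.

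**Corollary 17.** *Let $\mathcal S$ be an $m$-point shape class and let $\mathcal C=\{e^g/\int e^g:g\in\mathcal S\}$. Then*
$$U(\mathcal C,n)\lesssim\sqrt{\log(n+1)}\,\big(R(\mathcal C,n)+n^{-1/2}\big).$$

The proof is in Appendix A.

### 4.4 Higher dimensions.

Definition 2 extends to $(0,1)^D$. Here a zoom is any affine map of the cube into itself, possibly singular, that does not increase Euclidean distances. Bounded concave, convex and Hölder functions are examples.

Let $\mathcal S_1$ be the set of restrictions of members of $\mathcal S$ to axis-parallel lines. It is closed under univariate zooms. Let $\omega$ be its modulus, defined as in Section 3.3.

**Theorem 18.** *Every $m$-point shape class on $(0,1)^D$ satisfies*
$$R(\mathcal S,n)+n^{-1/2}\asymp\min_{t\ge1}\big\{\omega(1/t)+\sqrt{t^D/n}\big\},$$
*with constants depending only on $m$, $H$ and $D$. The upper bound is attained by projecting onto piecewise polynomials on the grid $\mathcal P_t^D$. Unless every member is almost everywhere a polynomial, the sample complexity is $\Omega_{\mathcal S}(\varepsilon^{-2-D/(m-1)})$.*

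*Proof.* *Upper bound.* Let $\Pi_i$ be the projection for $\mathcal P_t$ acting in coordinate $i$. Lemma 12, applied on each line, gives $\|g-\Pi_ig\|_1\lesssim\omega(1/t)$. The $\Pi_i$ are bounded on $L_1$, so telescoping gives
$$\|g-\Pi_1\cdots\Pi_Dg\|_1\lesssim\omega(1/t).$$
The range of $\Pi_1\cdots\Pi_D$ has dimension $O(t^D)$. Now apply (2).

*Lower bound.* Choose $\gamma\in\mathcal S_1$ so that $G=G_\gamma$ has $\omega_r(G,1/t)\ge\omega(1/t)/2$. For a unit vector $\theta$, let
$$\pi_\theta(x)=\frac12+\frac{\langle\theta,x\rangle}{2\sqrt D}\in(0,1).$$
For $|b|\le L$ and $0<h\le1$, the function $G(b+h\pi_\theta(x))$ is a member of $\mathcal S$ composed with a zoom. Let $g_0$ be its average over uniformly random $b$, $h$ and $\theta$.

Fourier inversion in polar coordinates gives $\phi_j(x)=\mathbb E_\theta\,v_{j,\theta}(\pi_\theta(x))$, where
$$v_{j,\theta}(y)=c_D\,\mathrm{Re}\int_0^\infty\hat\phi(s\theta)\,e^{is(t\sqrt D(2y-1)-\langle\theta,j\rangle)}s^{D-1}\,ds.$$
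Since $\hat\phi$ decays rapidly, each $v_{j,\theta}$ is $O(1)$ times a $(1/t)$-smooth function.

Fix a defining inequality. For each $\theta$, apply Proposition 10 to the set $\pi_\theta(X)$, adding the coefficients of points that coincide. As in Lemma 11, averaging over $\theta$ shows that the slack of $g_0$ is
$$\Omega\Big(\omega(1/t)\,\Big|\sum_xa_x\phi_j(x)\Big|\Big)\qquad\text{for every }j.$$
The set $X$ meets the supports of at most $m$ of the $\phi_j$. So $\mathcal S$ contains a $(t,\Omega(\omega(1/t)))$-cube. Lemma 7 and the choice of $t$ in the proof of Theorem 13, with $t^D$ in place of $Kt$, give the lower bound.

Finally, if $\omega(1)=0$, then each member is almost everywhere a polynomial of degree less than $r$ on every axis-parallel line. By Fubini's theorem it is almost everywhere a polynomial. Otherwise (8) gives $\omega(1/t)\ge(t+1)^{-r}\omega(1)$, which yields the last claim. ∎

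## A Omitted proofs

### A.1 Proof of Lemma 7.

Let $M=t^D$, $\alpha'=\min\{\alpha,\sqrt{M/n}\}$ and $\lambda=1/(4H)$. The number $y=(1-\lambda\int g_0)/(1-\lambda)$ lies in $[3/4,8/7]$, so the constant function $y$ belongs to $\mathcal S$. For $\sigma\in\{\pm1\}^M$, put
$$p_\sigma=\lambda\Big(g_0+\alpha'\sum_j\sigma_j\phi_j\Big)+(1-\lambda)y.$$
Each $p_\sigma$ is a density in $\mathcal S$ and is at least $3/4$.

If $\sigma$ and $\sigma'$ differ in one coordinate, their densities differ on one cell, by $2\lambda\alpha'\|\phi\|_1/M$ in $L_1$. Moreover,
$$1-\int\sqrt{p_\sigma p_{\sigma'}}\le\frac16\int(p_\sigma-p_{\sigma'})^2\le\frac{2\lambda^2\alpha'^2}{3M}\le\frac1{96n}.$$
Fact 6 gives risk $\Omega(\alpha')$.

For mixtures, take $M=Kt$. Place $K$ copies of this construction, with separate sign vectors, on $K$ equal intervals, each with weight $1/K$. The heights of the densities are unchanged, so the same computation applies. ∎

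### A.2 Proof of Corollary 17.

Let $\Pi$ be the projection for $\mathcal P_t$. Since $|\Pi g|\le r^2H$, Lemma 12 gives $\|e^g-e^{\Pi g}\|_1\lesssim\omega(1/t)$. Replacing the exponential by its Taylor polynomial of degree $O(\log(n+1))$ adds at most $1/n$. Hence
$$U(\mathcal C,n)\lesssim\sqrt{\log(n+1)}\;V_1(n).$$

For the lower bound, take $g_0$ from Lemma 11 with $\delta=1/t$. Fix a nonzero smooth bump with values in $[0,1]$. Let $\psi_j^+$ and $\psi_j^-$ be copies of it, rescaled to the two halves of the $j$-th of $t$ equal cells. Let $\alpha=c\min\{\omega(1/t),\sqrt{t/n}\}$, where $c=c(m,H)>0$ is small.

On $[0,1]$ we have $e^s-1\le2s$ and $1-e^{-s}\ge s/2$. Also $1\le e^{g_0}\le e^H$. By the intermediate value theorem, there is an $\alpha_j\in[0,4e^H\alpha]$ such that $u_j=\alpha\psi_j^+-\alpha_j\psi_j^-$ satisfies $\int e^{g_0+u_j}=\int e^{g_0}$.

By Lemma 11, the $2^t$ functions $g_0+\sum_{j\in B}u_j$, where $B$ is any set of cells, lie in $\mathcal S$. They share a normalizing constant, and their densities take values in $[e^{-H},e^H]$. So Fact 6 applies with $\eta\gtrsim\alpha/t$ and $\gamma\lesssim\alpha^2/t$.

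For small $c$ this proves (10) for $\mathcal C$, with $K=1$. As in the proof of Theorem 13, it follows that $V_1(n)\lesssim R(\mathcal C,n)+n^{-1/2}$. ∎
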